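# A Short Proof of the Divide-and-Conquer Bound for the Debiased $l_1$-norm Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Lian and Fan (2018) bounded the $l_\infty$ error of the debiased $l_1$-norm support vector machine, on one machine and after averaging over many. We give a short proof whose only probabilistic tools are the inequalities of Bernstein and Hoeffding. The empirical process theory of the original is replaced by the observation that the hinge score is monotone in every coefficient. The assumptions are weaker, and one term of the bound disappears. The distributed statement needs a qualification. It holds with dimension-free constants when the machines share one inverse Hessian estimate. When each machine uses its own, it holds under a literal reading of the original smoothness assumption, but we show by a counterexample that it fails with dimension-free constants.

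**Keywords:** Bernstein's inequality, debiased estimator, divide and conquer, hinge loss, monotonicity

## 1. Introduction

The $l_1$-norm support vector machine (SVM) fits a sparse linear classifier by penalizing the hinge loss (Zhu et al., 2003; Peng et al., 2016). Averaging such fits over several machines leaves their shrinkage bias intact. For smooth losses, Lee et al. (2017) therefore averaged debiased estimators of the kind studied by van de Geer et al. (2014). Lian and Fan (2018), hereafter LF, carried this program over to the hinge loss. Their main result is an $l_\infty$ bound for the averaged estimator (their Theorem 2), whose one-machine case is their Theorem 1.

The difficulty is that the hinge score is discontinuous. LF handle it with VC-subgraph classes, uniform covering numbers, symmetrization, a Rademacher maximal inequality and Talagrand's inequality. Zhao et al. (2014) use similar tools for quantile regression. The most elementary related argument we know is that of Bradic and Kolar (2017), also for quantile regression. It applies Bernstein's inequality on a net and then separately controls the oscillation around each net point. Later analyses of the SVM by Wang et al. (2019), Liang et al. (2024) and Zhou et al. (2026) smooth the score, and so concern different estimators.

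We keep the error decomposition of LF and shorten each of its three ingredients.

- The score is coordinatewise monotone, so a bound on a finite grid extends to all points with no oscillation estimate. This is the classical device behind the Glivenko–Cantelli theorem, used for rank statistics by Jurečková (1969).
- The Hessian is the integral of a bounded function over a half-space. The volume of a slab then gives both its Lipschitz property and the smoothing bias.
- The square root of the kernel is Lipschitz (Glaeser, 1963). One scalar average then controls the effect of estimating the coefficients inside the kernel.

One step in LF's proof of their Theorem 2 is not valid. Their Equation 8 applies Hoeffding's inequality to a sum whose weights are computed from the same observations. We determine what remains true.

- Their Theorem 1 holds in full, with a smaller bound (Theorem 1 below).
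- The bound of their Theorem 2 holds with dimension-free constants for the shared-matrix estimator proposed in their Section 4 (Theorem 2(i)).
- For separate matrices, their Theorem 2 holds as printed if its constant may depend on the bound for all partial derivatives in their assumption (A1) (Theorem 2(iii)). That bound, however, necessarily grows with the dimension.
- For separate matrices and dimension-free constants, their Theorem 2 is false (Theorem 3). It becomes true with one extra term (Theorem 2(ii)).

Section 2 derives the bounds from three propositions, which are proved in Appendix A. Section 3 presents the counterexample, and Section 4 concludes. Appendix B verifies the counterexample and is not needed for any upper bound.

**Notations.** For vectors, $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $l_1$, $l_2$ and $l_\infty$ norms, and $\|\cdot\|_0$ counts nonzero entries. For matrices, $\|A\|_1$ and $\|A\|_\infty$ are entrywise, and $\|A\|_{L_1}=\max_i\sum_j|a_{ij}|$. Positive constants $c,C$ may change between occurrences. They do not depend on the dimension, the sample sizes or the bandwidth. A statement holds *with high probability* (w.h.p.) if it has probability at least $1-p^{-\alpha}$. As in LF, $\alpha$ can be prescribed at the cost of larger constants, so $p^C$ such statements may be intersected.

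## 2. Divide-and-conquer for $l_1$-SVM

### 2.1 Debiased $l_1$-SVM

There are $N=Mn$ independent copies of $(x,y)\in\mathbb R^p\times\{-1,1\}$, with $n$ on each of $M$ machines. We assume $p\ge2$ and $\log N=O(\log p)$. In this subsection we work on one machine, whose sample average is denoted by $P_n$. Expectation is denoted by $P$ or $E$. Put
$$z=yx,\qquad \ell=\frac{\log p}{n},\qquad \psi_\beta(z)=z\,I\{z^T\beta\le1\}.$$
The target $\beta_0$ is the unique minimizer of $E(1-z^T\beta)_+$, and $s=\|\beta_0\|_0$. The $l_1$-SVM is
$$\widehat\beta\in\arg\min_\beta\ P_n(1-z^T\beta)_++\lambda\|\beta\|_1.\tag{1}$$

The population loss has gradient $-P\psi_\beta$, so $P\psi_{\beta_0}=0$. With $\delta$ the Dirac function, let
$$H(a,\beta)=E[\delta(a-z^T\beta)zz^T],\qquad H=H(1,\beta_0).$$
Equation 7 below writes this as an ordinary integral. The Hessian of the population loss is $H(1,\beta)$ (Koo et al., 2008). For a kernel $q$ and a bandwidth $h>0$, set $q_h(u)=q(u/h)/h$ and $\widehat H(\beta)=P_n[q_h(1-z^T\beta)zz^T]$. Following Cai et al. (2011), LF estimate $H^{-1}$ by
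$$\widehat\Theta\in\arg\min\{\|\Theta\|_1:\ \|\Theta\widehat H(\widehat\beta)-I\|_\infty\le C_0b_n\},\tag{2}$$
where $C_0$ is a sufficiently large constant and $b_n$ is given below. Their debiased estimator is
$$\widetilde\beta=\widehat\beta+\widehat\Theta\,P_n\psi_{\widehat\beta}.\tag{3}$$

We use the following assumptions.

**(A1)** The densities $f,g$ of $x$ given $y=1$ and $y=-1$ vanish outside $[0,1]^p$. They are continuously differentiable in $x_1\in\mathbb R$, and $f,g,|\partial_1f|,|\partial_1g|\le C$.

**(A2)** $\beta_{01}=\max_j|\beta_{0j}|>0$.

**(A3)** $\Theta_0=H^{-1}$ satisfies $\|\Theta_0\|_{L_1}\le C_n$.

**(A4)** W.h.p., $\|\widehat\beta-\beta_0\|_1\le r:=C_1s\sqrt\ell$, where $C_1$ is a constant.

**(A5)** $q$ is a twice continuously differentiable probability density with $\int u^2q(u)\,du<\infty$ and $\sup q''<\infty$.

**(A6)** W.h.p., $\|\widehat\beta\|_0\le K$, where $K\ge1$.

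Assumptions (A1) and (A5) are weaker than those of LF, and the others are the same. The rates are also theirs:
$$a_n=\Big(\frac{s\sqrt\ell}{\beta_{01}}\Big)^{1/2}\sqrt{K\ell}+K\ell,\qquad b_n=C_n\epsilon_n,$$
$$\epsilon_n=\Big(\frac1{\beta_{01}}+\sqrt{\frac{\ell}{h^3\beta_{01}}}+\frac{\ell}{h^2}\Big)s\sqrt\ell+\frac{s^2\ell}{h^3}+\frac h{\beta_{01}^2}+\sqrt{\frac{\ell}{h\beta_{01}}}.$$

The three propositions below treat the population Hessian, the empirical score and the estimated inverse.

**Proposition 1** *Under (A1) and (A2), the density of $z^T\beta_0$ and the entries of $H$ are bounded by $C/\beta_{01}$. If $\|\beta-\beta_0\|_1\le\beta_{01}/2$, then for every $a$,*
$$\|H(a,\beta)-H\|_\infty\le C\,\frac{|a-1|+\|\beta-\beta_0\|_1}{\beta_{01}^2}.$$

**Proposition 2** *Assume (A1), (A2) and $4r\le\beta_{01}$, and let*
$$R(\beta)=P_n(\psi_\beta-\psi_{\beta_0})+H(\beta-\beta_0).$$
*Then w.h.p., $\|R(\beta)\|_\infty\le C(a_n+r^2/\beta_{01}^2)$ for all $\beta$ with $\|\beta\|_0\le K$ and $\|\beta-\beta_0\|_1\le r$.*

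**Proposition 3** *Under (A1)–(A5), w.h.p., $\|\widehat\Theta\|_{L_1}\le C_n$ and $\|\widehat\Theta H-I\|_\infty\le Cb_n$.*

Write
$$\xi=P_n\psi_{\beta_0},\qquad \rho_n=C_na_n+b_ns\sqrt\ell.$$

**Theorem 1** *Assume (A1)–(A6) and $s\sqrt\ell=o(\beta_{01})$. Then w.h.p.,*
$$\|\widetilde\beta-\beta_0-\widehat\Theta\xi\|_\infty\le C\rho_n\qquad\text{and}\qquad\|\widetilde\beta-\beta_0\|_\infty\le C(C_n\sqrt\ell+\rho_n).$$

**Proof of Theorem 1.** We may assume $4r\le\beta_{01}$. By Equation 3 and the definition of $R$,
$$\widetilde\beta-\beta_0-\widehat\Theta\xi=(I-\widehat\Theta H)(\widehat\beta-\beta_0)+\widehat\Theta R(\widehat\beta).\tag{4}$$
Propositions 2 and 3 bound the right side by $C(b_nr+C_na_n+C_nr^2/\beta_{01}^2)$.

The third term is absorbed by the first because $r/\beta_{01}^2\le C\epsilon_n$. Indeed, $r/\beta_{01}^2\le h/\beta_{01}^2$ if $r\le h$, and $r/\beta_{01}^2\le1/r\le r^2/h^3$ otherwise.

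Finally, Hoeffding's inequality gives $\|\xi\|_\infty\le C\sqrt\ell$ w.h.p., so $\|\widehat\Theta\xi\|_\infty\le CC_n\sqrt\ell$. ■

This is the bound in Theorem 1 of LF without its term $C_n\|\beta_0\|_1s^2\ell/\beta_{01}^3$.

### 2.2 Distributed estimation

A superscript $(m)$ marks a quantity computed on machine $m$. LF describe two ways to aggregate. In their Section 2.2, each machine uses its own matrix:
$$\bar\beta=\frac1M\sum_{m=1}^M\widetilde\beta^{(m)}.$$
In their Section 4, as in Lee et al. (2017), the rows of Equation 2 are divided among the machines and assembled into one matrix $\check\Theta$. Thus row $j$ of $\check\Theta$ is row $j$ of some $\widehat\Theta^{(m)}$, and the estimator is
$$\check\beta=\frac1M\sum_{m=1}^M\Big(\widehat\beta^{(m)}+\check\Theta\,P_n^{(m)}\psi_{\widehat\beta^{(m)}}\Big).$$
The bound in Theorem 2 of LF, again without the term in $\|\beta_0\|_1$, is a constant multiple of
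$$\mathcal B=C_n\Big(a_n+\sqrt{\frac{\log p}N}\Big)+b_ns\sqrt{\frac{\log p}n}.\tag{5}$$

**Theorem 2** *Suppose the assumptions of Theorem 1 hold on every machine. Then the following hold w.h.p.*

*(i) $\|\check\beta-\beta_0\|_\infty\le C\mathcal B$.*

*(ii) $\|\bar\beta-\beta_0\|_\infty\le C(\mathcal B+\Delta\sqrt\ell)$, where $\Delta=\max_m\|\widehat\Theta^{(m)}-\widehat\Theta^{(1)}\|_{L_1}$.*

*(iii) Suppose, as in a literal reading of (A1) of LF, that $f,g$ are continuously differentiable on $\mathbb R^p$ with all partial derivatives bounded by $L$. Then $\|\bar\beta-\beta_0\|_\infty\le C_L\mathcal B$, where $C_L$ also depends on $L$.*

**Proof of Theorem 2.** Since $M\le N\le p^C$, the preceding bounds hold on all machines at once. The vector $\bar\xi=M^{-1}\sum_m\xi^{(m)}$ averages $N$ independent centered vectors in $[-1,1]^p$. Hence $\|\bar\xi\|_\infty\le C\sqrt{\log p/N}$ w.h.p.

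(i) The conclusions of Proposition 3 are statements about individual rows, so $\check\Theta$ satisfies them. Apply Equation 4 with $\check\Theta$ on each machine and average. This gives $\|\check\beta-\beta_0-\check\Theta\bar\xi\|_\infty\le C\rho_n$, while $\|\check\Theta\bar\xi\|_\infty\le C_n\|\bar\xi\|_\infty$.

(ii) Average the first bound of Theorem 1 and use
$$\frac1M\sum_m\widehat\Theta^{(m)}\xi^{(m)}=\widehat\Theta^{(1)}\bar\xi+\frac1M\sum_m(\widehat\Theta^{(m)}-\widehat\Theta^{(1)})\xi^{(m)}.$$

(iii) Here $f$ vanishes on the boundary of the cube, so $f(x)\le L\min_j\min(x_j,1-x_j)$ inside it. Integrating gives $1\le L/(2p+2)$. Hence $M\le p^C\le L^C$, and
$$\Delta\sqrt\ell\le2C_n\sqrt M\sqrt{\log p/N}\le C_L\mathcal B.\qquad■$$

**Remark 1** Part (iii) implies the printed theorem of LF, but its proof shows that a fixed $L$ forces $p$ to be bounded. For growing $p$, the meaningful hypothesis is our (A1), which retains exactly the derivative bounds used in LF's proof.

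**Corollary 1** *In Theorem 2, let $C_n,s,K,1/\beta_{01}$ be bounded, $\ell\to0$, $h\asymp\ell^{1/4}$ and $M^3=O(N/\log p)$. Then $\|\check\beta-\beta_0\|_\infty\le C\sqrt{\log p/N}$ w.h.p.*

Indeed, $\rho_n=O(\ell^{3/4})$ and $M=O(\ell^{-1/2})$, so $\rho_n=O(\sqrt{\ell/M})$.

## 3. A counterexample

We now show that the term $\Delta\sqrt\ell$ in Theorem 2(ii) cannot simply be deleted. Let $y,U,\tau,x_3,\dots,x_p$ be independent, with the following laws.

- $y$ is a uniform random sign, and $x_3,\dots,x_p$ are uniform on $[0,1]$.
- $\tau$ has a fixed $C^\infty$ density supported in $[1/8,3/8]$, with mean $1/4$ and variance $1/336$.
- $U$ has a fixed $C^\infty$ density supported in $[-2,2]$, with value $\kappa>0$ at $1$, and $E[U\,I\{U\le1\}]=0$. A suitable mixture of bumps at $-1$ and $1$ has these properties.

Set
$$x_1=\tau+\frac{yU}{30},\qquad x_2=2\tau-\frac{yU}{30}.$$
On the cube, $f$ and $g$ are fixed smooth functions of $(x_1,x_2)$ that vanish near the boundary of the unit square. Thus (A1) holds, and all derivatives on the cube are bounded uniformly in $p$.

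**Theorem 3** *In this model, take $p=\lceil n^{1/6}\rceil$, $M=\lceil n^{1/3}\rceil$, $h=n^{-1/5}$ and the standard normal kernel. Let $\lambda=\Lambda\sqrt\ell$ for a sufficiently large constant $\Lambda$, and fix any $C_0>0$.*

*For large $n$, (A1)–(A6) hold with $\beta_0=(20,-10,0,\dots,0)^T$, $s=K=2$ and constant $C_n$. Moreover, $\mathcal B=O(n^{-2/3}\sqrt{\log n})$, whereas for some $c>0$,*
$$P\big(\|\bar\beta-\beta_0\|_\infty\ge c\,n^{-19/30}\big)\to1.$$

The term of LF omitted from $\mathcal B$ is $O(\ell)$ here. The example therefore contradicts the dimension-free form of their Theorem 2, and also of their Corollary 1.

The mechanism is a tie in the population version of Equation 2. Each machine breaks the tie according to the noise in its own $\widehat H$. That noise is correlated with its own score, so every machine acquires the same bias.

## 4. Conclusion

The $l_\infty$ theory of the debiased $l_1$-SVM needs only a slab estimate, monotonicity and concentration for finitely many averages. For distributed use, the machines should share the inverse Hessian estimate. LF suggested this as a way to divide the computation, and Theorems 2 and 3 show that it also matters statistically. We have not determined the worst-case bias of $\bar\beta$, and we do not claim that the extra term in Theorem 2(ii) is sharp.

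## Appendix A. Proofs of Propositions.

Bernstein's inequality states that, for a bounded function $F$ and $u>0$,
$$|(P_n-P)F|\le\sqrt{2uPF^2/n}+2u\sup|F|/n$$
with probability at least $1-2e^{-u}$ (Boucheron et al., 2013, Chapter 2). Consider a nonrandom family of at most $p^{Ck}$ functions bounded by $C$, where $k\ge1$. A union bound shows that w.h.p. all of them satisfy
$$|(P_n-P)F|\le C\big(\sqrt{k\ell\,P|F|}+k\ell\big).\tag{6}$$

**Proof of Proposition 1.** The density $\varphi(z)=P(y=1)f(z)+P(y=-1)g(-z)$ of $z$ vanishes outside $Q=[0,1]^p\cup[-1,0]^p$. A slab $\{|a-z^T\beta_0|\le\eta\}$ has length $2\eta/\beta_{01}$ along the first axis. It therefore meets $Q$ in volume at most $4\eta/\beta_{01}$, which proves the density bound.

Write $z=(z_1,z_{-1})$, $z_1^*=(a-z_{-1}^T\beta_{-1})/\beta_1$ and $F=z_jz_k\varphi$. Integrating out the Dirac function and applying the fundamental theorem of calculus gives
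$$\beta_1H_{jk}(a,\beta)=\int F(z_1^*,z_{-1})\,dz_{-1}=\int_{Q\cap\{z^T\beta\le a\}}\partial_1F(z)\,dz.\tag{7}$$
Since $|\partial_1F|\le C$ and $\beta_1\ge\beta_{01}/2$, we get $\|H(a,\beta)\|_\infty\le C/\beta_{01}$.

Let $\eta=|a-1|+\|\beta-\beta_0\|_1$. Within $Q$, the half-spaces $\{z^T\beta\le a\}$ and $\{z^T\beta_0\le1\}$ differ only in the slab $\{|1-z^T\beta_0|\le\eta\}$. Hence
$$\|\beta_1H(a,\beta)-\beta_{01}H\|_\infty\le C\eta/\beta_{01}.$$
Replacing the factor $\beta_1$ by $\beta_{01}$ costs another $C\eta/\beta_{01}$. Dividing by $\beta_{01}$ completes the proof. ■

**Proof of Proposition 2.** Let $\Gamma$ consist of the points $\gamma$ of the lattice $\frac r{np}\mathbb Z^p$ with $\|\gamma\|_0\le K$ and $\|\gamma-\beta_0\|_1\le2r$. Listing the positions and values of the nonzero entries shows that $|\Gamma|\le\{1+p(4np+1)\}^K\le p^{CK}$.

For $\gamma\in\Gamma$, the entries of $\psi_\gamma-\psi_{\beta_0}$ are bounded by $1$. They vanish unless $|1-z^T\beta_0|\le2r$, an event of probability at most $Cr/\beta_{01}$. Equation 6 with $k=K$ gives, w.h.p.,
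$$\max_{\gamma\in\Gamma}\|R(\gamma)-ER(\gamma)\|_\infty\le Ca_n.$$
With $a=1$, we have $P\psi_\beta=\int\!\int_{-\infty}^{z_1^*}z\varphi\,dz_1dz_{-1}$ and $\partial z_1^*/\partial\beta=-(z_1^*,z_{-1})/\beta_1$. So $P\psi_\beta$ has Jacobian $-H(1,\beta)$, and Proposition 1 yields
$$\|ER(\gamma)\|_\infty=\Big\|\int_0^1\{H-H(1,\beta_0+u(\gamma-\beta_0))\}(\gamma-\beta_0)\,du\Big\|_\infty\le\frac{Cr^2}{\beta_{01}^2}.$$
This proves the claim on $\Gamma$.

Now $\psi_\beta$ equals $xI\{x^T\beta\le1\}$ if $y=1$, and $-xI\{x^T\beta\ge-1\}$ if $y=-1$. Since $x$ has nonnegative entries, *every entry of $\psi_\beta$ is nonincreasing in every entry of $\beta$*.

Round the entries of $\beta$ down and up to the lattice, obtaining $\beta^-\le\beta\le\beta^+$. Zeros stay zero and $\|\beta^\pm-\beta\|_1\le r/n$, so $\beta^\pm\in\Gamma$. Also $\|H(\beta^\pm-\beta)\|_\infty\le C/n$. Therefore, for every $j$,
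$$R_j(\beta^+)-C/n\le R_j(\beta)\le R_j(\beta^-)+C/n.$$
Since $1/n\le Ca_n$, the claim follows. ■

**Proof of Proposition 3.** By (A5), $0\le q(u+v)\le q(u)+q'(u)v+Cv^2$ for all $v$. The discriminant gives $(q')^2\le4Cq$, so $\sqrt q$ is Lipschitz. Consequently,
$$|q(u+v)-q(u)|\le C\big(|v|\sqrt{q(u)}+v^2\big).\tag{8}$$
The function $\sqrt q$ is integrable, by the Cauchy–Schwarz inequality with weight $1+u^2$. Being Lipschitz, it is also bounded.

Let $W=q((1-z^T\beta_0)/h)$. The density bound in Proposition 1 gives $PW+P\sqrt W\le Ch/\beta_{01}$. Apply Equation 6 with $k=1$ to $\sqrt W$ and to the entries of $Wzz^T$. Using also Equation 8 and Proposition 1, we obtain, w.h.p.,
$$\begin{aligned}
\|\widehat H(\widehat\beta)-\widehat H(\beta_0)\|_\infty&\le C\Big(\frac r{h^2}P_n\sqrt W+\frac{r^2}{h^3}\Big)\le C\Big(\frac r{h\beta_{01}}+\frac{r\ell}{h^2}+\frac{r^2}{h^3}\Big),\\
\|\widehat H(\beta_0)-E\widehat H(\beta_0)\|_\infty&\le C\Big(\sqrt{\frac\ell{h\beta_{01}}}+\frac\ell h\Big),\\
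\|E\widehat H(\beta_0)-H\|_\infty&\le\int q(u)\|H(1-hu,\beta_0)-H\|_\infty\,du\le\frac{Ch}{\beta_{01}^2}.
\end{aligned}$$

Suppose $\ell\beta_{01}\le h$. Then $\ell/h\le\sqrt{\ell/(h\beta_{01})}$. Also $2r/(h\beta_{01})\le h/\beta_{01}^2+r^2/h^3$. Thus $D=\widehat H(\widehat\beta)-H$ satisfies $\|D\|_\infty\le C\epsilon_n$, and $\Theta_0$ is feasible in Equation 2 for large $C_0$. That problem separates over rows, so $\|\widehat\Theta\|_{L_1}\le\|\Theta_0\|_{L_1}\le C_n$. It follows that
$$\|\widehat\Theta H-I\|_\infty\le C_0b_n+C_n\|D\|_\infty\le Cb_n.$$

If instead $\ell\beta_{01}>h$, then $b_n\ge C_n/\beta_{01}\ge c\|\Theta_0H\|_\infty=c$. For large $C_0$ this forces $\widehat\Theta=0$, and both conclusions are trivial. ■

## Appendix B. Proof of Theorem 3.

Put $\nu=n^{-1/30}$ and $t=C_0b_n$, and let $\widetilde O$ hide powers of $\log n$. Bounds on random quantities hold w.h.p. unless stated otherwise. Once $C_n,s,K$ are shown to be constant, we have
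$$p\asymp\nu^{-5},\quad M\asymp\nu^{-10},\quad t\asymp h=\nu^6,\quad (nh)^{-1/2}=\nu^{12},\quad n^{-1/2}=\nu^{15},\quad\rho_n=\widetilde O(\nu^{21}).$$
This gives the stated order of $\mathcal B$. We will show that $\bar\beta_3\le-c\nu^{19}$ with probability tending to one.

For a vector $a$ and $k\ge4$, write $a_k^\circ=a_k-(p-3)^{-1}\sum_{l\ge4}a_l$.

**Step 1: the population.** Let $\beta_0=(20,-10,0,\dots,0)^T$ and $d=(1,-1,0,\dots,0)^T/30$. Then $z^T\beta_0=U$ and $E[z\mid U]=Ud$, so $P\psi_{\beta_0}=0$. Moreover,
$$H=\kappa E[xx^T\mid U=1]=\kappa(\Sigma+\mu\mu^T),\qquad \mu=(\tfrac14,\tfrac12,\dots,\tfrac12)^T,$$
where $\Sigma$ is block diagonal with blocks
$$\frac1{336}\begin{pmatrix}1&2\\2&4\end{pmatrix}+\frac1{900}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\qquad\text{and}\qquad\frac1{12}I_{p-2}.$$
Since $H$ is positive definite, $\beta_0$ is the unique minimizer of the convex population loss.

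We have $\omega:=\Sigma^{-1}\mu=(28,28,6,\dots,6)^T$ and $1+\mu^T\omega=3p+16$. By the Sherman–Morrison formula,
$$\kappa\Theta_0=\Sigma^{-1}-\frac{\omega\omega^T}{3p+16}.$$
Thus (A3) holds with constant $C_n$. These formulas also give four facts.

(a) The third column $\theta_0$ of $\Theta_0$ has all entries at least $c/p$ in absolute value. Its sign vector $\sigma$ has $\sigma_3=1$ and all other entries $-1$.

(b) Since $\omega^T\sigma=-2(3p+16)$, the vector $w=\Theta_0\sigma$ equals $(\Sigma^{-1}\sigma+2\omega)/\kappa$. Hence $w_k=0$ for $k\ge4$, and $w_1,w_2,w_3$ do not depend on $p$. As $H\beta_0=\kappa d$, we have $\kappa d^Tw=\beta_0^T\sigma=-10$.

(c) For every vector $a$ and $k\ge4$, $(\Theta_0a)_k=(12/\kappa)a_k^\circ+O(\|a\|_\infty/p)$.

(d) For $j\le2$ and $k\ge3$, $H_{kj}=\frac7{11}(H_{1j}+H_{2j})$.

**Step 2: assumptions (A4) and (A6).** We use the primal-dual witness argument of Wainwright (2009). Proposition 2 with $K=p$ and any fixed $C_1$ has error $\widetilde O(\nu^{20})=o(\sqrt\ell)$. Almost surely, no hyperplane contains more than $p$ of the $z_i$. Every subgradient $G$ of the empirical hinge loss at $\beta$ is then within $p/n$ of $-P_n\psi_\beta$ in each entry. So, for large $n$,
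$$\|G-H(\beta-\beta_0)\|_\infty\le C_2\sqrt\ell\qquad\text{whenever }\|\beta-\beta_0\|_1\le r.\tag{9}$$
Here $C_2$ comes from the bound on $\xi$ and does not depend on $C_1$ or $\Lambda$. Take $\Lambda\ge4C_2$.

Restrict Equation 1 to vectors supported on $\{1,2\}$. Consider the circle $\|\beta-\beta_0\|=C_3\lambda$ in this plane, with $C_3$ large and $C_1$ chosen so that Equation 9 covers it. The leading $2\times2$ block of $H$ is fixed and positive definite. Thus on the circle, every subgradient of the penalized objective has positive inner product with $\beta-\beta_0$. By convexity, all restricted minimizers lie inside the circle, and so have signs $(+,-)$.

At such a minimizer, some subgradient $G$ of the loss has $G_1=-\lambda$ and $G_2=\lambda$. By (d) and Equation 9, $|G_k|\le3C_2\sqrt\ell<\lambda$ for all $k\ge3$. Hence it is a global minimizer, and the strict inequality forces every global minimizer to vanish for $k\ge3$. This proves (A4), and (A6) with $K=2$.

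**Step 3: the estimated Hessian.** Let $D=\widehat H(\widehat\beta)-H$. For $k\ge4$, define
$$A_k=\xi_k^\circ=P_n[yI\{U\le1\}x_k^\circ],\qquad B_k=P_n[q_h(1-U)(x^Tw)x_k^\circ].$$
We claim that
$$\|D\|_\infty=\widetilde O(\nu^{12}),\qquad(Dw)_k^\circ=B_k+\widetilde O(\nu^{18}).\tag{10}$$

Fix $\beta$ in the disc of Step 2. By Equation 7 and smoothness in $z_1$, the entries of $\partial_a^2H(a,\beta)$ are bounded. Since $q$ is even,
$$E\widehat H(\beta)=H(1,\beta)+O(h^2)=H+O(h^2+r)$$
entrywise. The slab argument shows that $z^T\beta$ has a bounded density. Equation 6 therefore gives $\|\widehat H(\beta)-H\|_\infty=\widetilde O(\nu^{12})$.

Next, $(Hw)_k^\circ=\sigma_k^\circ=0$. The difference $(\widehat H(\beta)w)_k^\circ-B_k$ averages independent variables bounded by $Cr/h^2$. They are centered, because $x_k^\circ$ is centered and independent of $(y,x_1,x_2,x_3)$. Hoeffding's inequality bounds the difference by $Cr\sqrt\ell/h^2=\widetilde O(\nu^{18})$.

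Both bounds hold simultaneously on a $1/n$-net of the disc, which has $O(n^2)$ points. They extend to $\widehat\beta$ because the entries of $\widehat H(\cdot)$ are $Ch^{-2}$-Lipschitz and $h^{-2}/n=\nu^{18}$. This proves Equation 10.

In particular, $\|\Theta_0D\|_\infty=o(t)$, so $\Theta_0$ is feasible in Equation 2. The conclusions of Proposition 3 and Theorem 1 therefore hold here for every fixed $C_0>0$.

**Step 4: the third row of $\widehat\Theta$.** Abbreviate $\widehat H=H+D$. Since $\|D\|_{L_1}=\widetilde O(\nu^7)$, this matrix is invertible and $\|\widehat H^{-1}-\Theta_0\|_{L_1}=\widetilde O(\nu^7)$. The feasible third rows in Equation 2 are the transposes of
$$\theta=\widehat H^{-1}(e_3+v),\qquad\|v\|_\infty\le t,$$
where $e_3$ is the third unit vector. All of them satisfy $\|\theta-\theta_0\|_\infty=O(\nu^6)=o(1/p)$. By (a), they all have sign vector $\sigma$, so the objective is linear:
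$$\|\theta\|_1=\widehat w^T(e_3+v),\qquad\widehat w=\widehat H^{-1}\sigma=w-\widehat H^{-1}Dw.$$
Replacing $\widehat H^{-1}$ by $\Theta_0$ in the last expression costs $\widetilde O(\nu^{19})$. By (b), (c) and Equation 10,
$$\widehat w_k=-(12/\kappa)B_k+\widetilde O(\nu^{17}),\qquad k\ge4.$$
Every minimizer therefore has $v_k=t\,\mathrm{sign}(B_k)$ whenever $|B_k|>\nu^{16}$.

Since $\|v\|_1\le pt=o(1)$ and $\|\xi\|_\infty=\widetilde O(\nu^{15})$, fact (c) also gives
$$(\widehat\Theta\xi)_3=(e_3+v)^T\Theta_0\xi+\widetilde O(\nu^{22})=\theta_0^T\xi+\frac{12}\kappa\sum_{k\ge4}v_kA_k+\widetilde O(\nu^{21}).$$
Put $Z=\sum_{k\ge4}A_k\,\mathrm{sign}(B_k)$ and $J=\#\{k\ge4:|B_k|\le\nu^{16}\}$. By Theorem 1, on all machines simultaneously,
$$\widetilde\beta_3=\theta_0^T\xi+\frac{12t}\kappa Z+(1+J)\,\widetilde O(\nu^{21}).\tag{11}$$

**Step 5: the bias.** The pair $(A_k,B_k)$ averages $n$ independent centered vectors, and its law does not depend on $k$. Since $\mathrm{Var}(x_k^\circ)\to1/12$,
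$$n\,\mathrm{Var}A_k\to\frac{P(U\le1)}{12},\qquad nh\,\mathrm{Var}B_k\to\frac{w^THw}{12}\int q^2,$$
and both limits are positive constants. By (b),
$$n\,\mathrm{Cov}(A_k,B_k)=\mathrm{Var}(x_k^\circ)\,d^Tw\,E[U\,I\{U\le1\}q_h(1-U)]\to-\frac5{12}.$$
Let $A,B$ denote $A_k,B_k$ scaled to unit variance. Their correlation $\varrho$ satisfies $-\varrho\asymp\sqrt h=\nu^3$.

We use the bivariate Berry–Esseen theorem (see Raič, 2019). For i.i.d. centered $X_i\in\mathbb R^2$ with identity covariance, the law of $n^{-1/2}\sum_iX_i$ differs from the standard normal law by at most $CE\|X_1\|^3/\sqrt n$ on every measurable convex set.

Here the standardized third moment is $O(h^{-1/2})$. So $(A,B)$ is within $O(\nu^{12})$, on convex sets, of the normal pair with correlation $\varrho$. In particular, $P(|B_k|\le\nu^{16})=O(\nu^4)$, and $EJ=O(\nu^{-1})$.

Next, write
$$E[A\,\mathrm{sign}B]=\int_0^\infty\{P(A\,\mathrm{sign}B>u)-P(A\,\mathrm{sign}B<-u)\}\,du.$$
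Each event is a union of two disjoint quadrants. By Hoeffding's inequality, the range $u>\log n$ contributes less than any fixed power of $1/n$, as it does for the normal pair. For the normal pair, the expectation is $\sqrt{2/\pi}\,\varrho$. Hence
$$E[A\,\mathrm{sign}B]=\sqrt{2/\pi}\,\varrho+\widetilde O(\nu^{12})\le-c\nu^3.$$
Summing over $k$ gives $EZ\le-c\nu^{13}$. Also $(EZ^2)^{1/2}\le Cp\nu^{15}=O(\nu^{10})$.

Finally, average Equation 11 over the independent machines. By Chebyshev's inequality, the average of $\theta_0^T\xi$ is $O_p(\nu^{20})$, and the average of $Z$ is $EZ+O_p(\nu^{15})$. By Markov's inequality, the average of $J$ is $O_p(\nu^{-1})$. Therefore
$$\bar\beta_3\le-c\nu^{19}+O_p(\nu^{20}\log^Cn).$$
Since $\beta_{03}=0$, the theorem follows. ■
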